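# Optimal Rates for Learning the Preferences of a Boltzmann Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that infers what people want from their choices must often do so while they are still finding out themselves. Abdel Sadek, Bedaywi, Gould and Russell (2026) model such a person as a Boltzmann-rational agent whose reward estimates improve over time. They bound the cumulative $\ell_\infty$ error of an averaging predictor, ask whether the bound is tight, and conjecture $\sqrt T$ bounds for the KL error. We improve their bound and, in the stateless case, determine the minimax $\ell_\infty$ error up to universal constants. In the stateful case our bounds match up to a logarithmic factor. We also settle both conjectures. If the learner's cumulative error grows as $T^\alpha$, the conjectured bounds hold exactly when $\alpha\le 1/2$. If constants may depend arbitrarily on the rationality parameter, a $\sqrt T$ rate is attainable exactly when $\alpha\le 3/4$.

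## 1 Introduction

Systems that act on our behalf need a description of what we want. Inverse reinforcement learning (IRL) obtains one from observed choices (Ng & Russell, 2000). Those choices are often made by someone who is still learning, so they reflect mistakes as well as preferences.

Abdel Sadek, Bedaywi, Gould and Russell (2026), henceforth ABGR, give a general model of this situation. A *learner* chooses among $K$ actions by a Boltzmann rule with parameter $\beta$, applied to reward estimates whose cumulative error is at most $f(T)$. A *predictor* sees only the actions and estimates the reward at every step. Let $\kappa$ be the smallest action probability under the Boltzmann policy of the true reward. The main result of ABGR bounds, with probability $1-\epsilon$, the $\ell_\infty$ error accumulated after every action has appeared. Once the empirical frequencies have settled, their bound has order
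$$\frac{\sqrt{T\log(KT/\epsilon)}}{\beta\kappa}+\frac{f(T)}{\kappa}.$$

In this paper, we obtain the bound
$$\frac1\beta\sqrt{\frac{T\log(K/\epsilon)}{\kappa}}+\frac{f(T)}{\kappa\log(1/\kappa)},$$
with errors counted from the first step. A refinement of it is minimax optimal at every horizon. If no single error of the learner exceeds $1/\beta$, the second term drops to $f(T)$. We also settle the two conjectures of ABGR on the KL error.

The role of the learner's largest error can be seen in a listener who rarely chooses jazz. A small, persistent overestimate of jazz barely changes how often it is played. The same total error, spent on a few occasions when jazz seems best, can multiply the number of plays. An observer cannot tell these lapses from a real preference, and this is the source of our main lower bound.

## 2 Related Work

**Learning from a learner.** ABGR is the closest work, and we know of no later bounds for its model. Other papers use more information about how the learner improves. Jacq et al. (2019) assume soft policy improvement, and Ramponi et al. (2020) assume gradient updates. Guo et al. (2022) estimate rewards from the exploration of confidence-based bandit algorithms. Petriconi et al. (2026) recover the internal beliefs of a randomized bandit learner. Chan et al. (2019) study how to assist a learner.

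**Estimation under corruption.** The learner's error acts like a corruption budget (Lykouris et al., 2018). Our predictors use doubling blocks and discard all but the last completed one, an idea we take from Gupta et al. (2019). Making two parameters indistinguishable by mixing is standard in the contamination model of Huber (1964); see Chen et al. (2018). Here the mixing must be paid for in reward error, under a constraint at every time.

**Estimating discrete distributions.** We use the moment bound of Agrawal (2020) for the empirical KL divergence, and the Pythagorean inequality for reverse information projections (Csiszár & Matúš, 2003). Our lower bounds on sampling error follow standard testing arguments (Tsybakov, 2009).

## 3 Model and problem setting

**Background and notation.** We use the model of ABGR, with $K\ge2$ actions, $S$ states, horizon $T$, and a known parameter $\beta>0$. For $R\in\mathbb R^K$, let $\pi^\beta(R)(a)\propto e^{\beta R(a)}$ and $\operatorname{sp}(R)=\max R-\min R$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

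In the *stateless* case, the target is a reward vector $R^*$, and $p^*=\pi^\beta(R^*)$. In the *stateful* case, the target is a function $Q^*$ satisfying
$$Q^*(s,a)=R^*(s,a)+\mathbb E_{s'\mid s,a}\max_{a'}Q^*(s',a').$$
We write $N_t(s)$ for the number of visits to $s$ up to time $t$. The prediction $R_t$ or $Q_t$ uses only the behavior before time $t$. Our lower bounds allow randomized predictors.

### 3.1 Modeling the Learner

**Stateless.** Let $\mathcal F_t$ contain everything determined just before $a_t$ is drawn, including the learner's estimate $\hat R_t$. Given $\mathcal F_t$, the action $a_t$ has law $\hat p_t=\pi^\beta(\hat R_t)$. Put $e_t=\|\hat R_t-R^*\|_\infty$. For nondecreasing $f$, the learner has an *$f$-guarantee* if, almost surely,
$$\sum_{\tau\le t}e_\tau\le f(t)\qquad\text{for all }t\le T.$$
It has *total error $F$* if $\sum_{t\le T}e_t\le F$ almost surely. An $f$-guarantee implies total error $f(T)$.

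We also allow a cap $e_t\le B$ with $B\in(0,\infty]$. The model of ABGR is the case $B=\infty$.

**Stateful.** The action is drawn from $\pi^\beta(\hat Q_t(s_t,\cdot))$, and $e_t=\|\hat Q_t(s_t,\cdot)-Q^*(s_t,\cdot)\|_\infty$. The $f$-guarantee requires $\sum_{\tau\le t:\,s_\tau=s}e_\tau\le f(N_t(s))$ for all $s$ and $t$.

### 3.2 Evaluation Measures

**Stateless.** The KL-Boltzmann distance and the $\ell_\infty$ error are
$$D_{\rm KL}=\sum_{t=1}^T{\rm KL}\big(\pi^\beta(R_t)\,\|\,p^*\big),\qquad D_\infty=\sum_{t=1}^T\|R_t-R^*\|_\infty .$$
For $D_\infty$, we follow ABGR in assuming that $R^*$ is *$\sigma$-normalized*: $\sum_aR^*(a)=\sigma$ for a known $\sigma$.

For $D_{\rm KL}$, we assume $\operatorname{sp}(R^*)\le1$. Some scale must be fixed, since the first prediction is made without data. To allow span $H$, replace $(\beta,f)$ by $(\beta H,f/H)$.

**Stateful.** The same assumptions are made for each $Q^*(s,\cdot)$. The loss at time $t$ is the sum of the losses at all states, with the weights $v_t(s)=\sqrt{N_{t-1}(s)/(t-1)}$ of ABGR and $v_1=0$.

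## 4 Theoretical Results

| Measure | Case | ABGR | This paper |
|---|---|---|---|
| KL | Stateless | Conjecture 1 | Holds iff $\alpha\le1/2$; minimax rates (Props. 1, 2) |
| KL | Stateful | Conjecture 2 | Holds iff $\alpha\le1/2$ (Prop. 3) |
| $\ell_\infty$ | Stateless | Upper bound | Smaller bound; minimax rate (Props. 4, 5) |
| $\ell_\infty$ | Stateful | Upper bound | Smaller bound; nearly matching lower bound (Prop. 6) |

*Table 1: Summary of results for learners with $f(t)=Ct^\alpha$.*

Both of our predictors have the following form.

**Definition 1 (block strategy).** For $j\ge0$, let $n_j=2^j$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. A block strategy predicts a constant vector at time $1$. Throughout $I_{j+1}$, it predicts one vector computed from the counts $M_j(a)=|\{\tau\in I_j:a_\tau=a\}|$. In the stateful case, a separate copy runs at each state, with time measured in visits.

### 4.1 Minimizing the *KL-Boltzmann distance*

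Conjecture 1 of ABGR asks for $D_{\rm KL}=O(\beta\sqrt{KT})$ in the stateless case. Their Conjecture 2 asks for $D_{\rm KL}=O(\beta\sqrt T\operatorname{poly}(S,K))$ in the stateful case.

#### Stateless case

**Definition 2 (block-likelihood strategy).** From block $j$, predict a maximizer of the concave function $\sum_aM_j(a)\log\pi^\beta(R)(a)$ over $R\in[0,1]^K$.

**Proposition 1.** *Let $\omega=\min\{\beta,\beta^2\}$, let $\varphi(n)=\min\{\omega,\log(1+K/n)\}$, and let*
$$\Psi=\omega(1+F)+\sum_{n=1}^T\varphi(n).$$
*For every learner with total error $F$, the block-likelihood strategy has $\mathbb ED_{\rm KL}\lesssim\Psi$. With probability at least $1-\epsilon$, it has $D_{\rm KL}\lesssim\Psi+\log(1/\epsilon)$.*

*Conversely, if $F\le T$, every predictor has $\mathbb ED_{\rm KL}\gtrsim\Psi$ on some instance with total error $F$.* [Proof: A.2]

Since $\varphi(n)\le\min\{\beta^2,K/n\}\le\beta\sqrt{K/n}$, we obtain the following.

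**Corollary 1.** *Under an $f$-guarantee, the block-likelihood strategy has $\mathbb ED_{\rm KL}\lesssim\beta(\sqrt{KT}+f(T))$.*

The loss of this strategy is at most $\beta^2/2$ at each step (see A.2). Hence the corollary also holds with probability $1-\epsilon$, with $K+\log(1/\epsilon)$ in place of $K$.

The lower bound in Proposition 1 lets the learner make all its errors early. The next result imposes the guarantee at every time.

**Proposition 2.** *Consider learners with an $f$-guarantee for $f(t)=Ct^\alpha$, where $C>0$ and $0<\alpha<1$.*

*(a) For fixed $\beta,K,C,\alpha$, the minimax value of $\mathbb ED_{\rm KL}$ is $\Theta(\log T+T^{2\alpha-1})$ as $T\to\infty$. The lower bound $\Omega(T^{2\alpha-1})$ also holds with probability at least $1/2$.*

*(b) Let $K=2$, $f(T)\le T$ and $\beta\ge\log(16T/f(T))$. For every predictor, some instance has $D_{\rm KL}\ge f(T)/64$ with probability at least $3/8$.*

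*In both lower bounds, the rewards and the learner's estimates lie in $[0,1]^K$.* [Proof: A.3]

**Discussion.** There are three regimes.

- For $\alpha\le1/2$, Conjecture 1 is true.
- For $1/2<\alpha\le3/4$, it is false. Part (b) needs only $\beta=O(\log T)$, so it excludes every bound of the form $\operatorname{poly}(\beta,K)\sqrt T$. The error is still $O(\sqrt T)$ for fixed $\beta$ and $K$.
- For $\alpha>3/4$, the $\sqrt T$ rate fails for every fixed $\beta$ and $K$.

#### Stateful case

**Proposition 3.** *Suppose the learner has an $f$-guarantee with $f(n)=Cn^\alpha$. If $\alpha\le1/2$, the block-likelihood strategy satisfies*
$$\mathbb ED_{\rm KL}\lesssim\beta S(\sqrt K+C)\sqrt T.$$
*For every $\alpha\in(0,1)$, it satisfies $\mathbb ED_{\rm KL}=O(\sqrt T+T^{2\alpha-1})$ when the other parameters are fixed.* [Proof: A.4]

**Discussion.** The polynomial lower bounds of Proposition 2 carry over to an absorbing initial state $s$. Take $Q^*(s,\cdot)$ to be the hard reward vector and set $R^*(s,a)=Q^*(s,a)-\max Q^*(s,\cdot)$. Those bounds are proved step by step, so omitting $t=1$ is harmless. Conjecture 2 therefore has the same three regimes.

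### 4.2 Minimizing the *$\ell_\infty$ norm*

#### Stateless case

Suppose $\min_ap^*(a)\ge\kappa>0$. The cost of one unit of learner error will be
$$\Lambda=\frac{e^x-1}{x},\qquad\text{where }x=\min\{2\beta B,\ \log(1/\kappa)\}.$$
We always have $1\le\Lambda\le 1/(\kappa\log(1/\kappa))$. If $\beta B\le1$, then $\Lambda<4$. We also write
$$U=\sqrt{\frac{\log(K/\epsilon)}{\kappa T}},\qquad W=\frac{\Lambda\beta F}{T}.$$

**Definition 3 (block-averaging strategy).** Given pseudo-counts $L_j>0$, predict from block $j$ the $\sigma$-normalized $R$ with $\pi^\beta(R)(a)\propto M_j(a)+L_j$. The initial constant prediction is $\sigma/K$.

The next two propositions are our main result.

**Proposition 4.** *Let $\epsilon\in(0,1)$ and $L_j=\log(3KT/(\epsilon n_j))$. For every learner with total error $F$ and cap $B$, with probability at least $1-\epsilon$, the block-averaging strategy satisfies*
$$D_\infty\ \lesssim\ F+\frac T\beta\log(1+U+W)\ \lesssim\ \frac1\beta\sqrt{\frac{T\log(K/\epsilon)}{\kappa}}+\Lambda F .$$
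*The strategy does not use $\kappa$, $F$ or $B$.* [Proof: A.5]

**Proposition 5.** *Let $\kappa\le1/(2K)$, $\epsilon\le1/8$ and $0\le F\le BT$. Consider all instances with $\min p^*\ge\kappa$, total error $F$ and cap $B$. Let $D^*$ be the infimum of the bounds on $D_\infty$ that a single predictor can guarantee with probability $1-\epsilon$ on every such instance. Then*
$$D^*\ \asymp\ \frac T\beta\,\min\Big\{\log\frac1\kappa,\ \log(1+U+W)\Big\}.$$
*The same holds if the learner must have an $f$-guarantee, for any $f$ with $f(T)=F$ and $f(t)/t$ nonincreasing.* [Proof: A.6]

The conditions are mild: $\kappa\le1/K$ always holds, and a learner with cap $B$ has total error $BT$.

**Discussion.** Proposition 5 of ABGR gives the bound
$$\sum_{t=t_{\rm e}}^T\frac1{\kappa_t}\left(\frac2\beta\sqrt{\frac{2\log(2K(T-1)/\epsilon)}{t-1}}+\frac{f(t-1)}{t-1}\right).$$
Here $\kappa_t\le\min p^*$ is random, and only errors after the time $t_{\rm e}$ by which all actions have appeared are counted.

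Proposition 4 covers all steps and gives a deterministic bound. In the sampling term, it replaces $1/\kappa$ by $1/\sqrt\kappa$ and removes $T$ from the logarithm. For two actions with reward gap $1$, the factor $e^\beta$ becomes $e^{\beta/2}$. In the learner term, it replaces $1/\kappa$ by $\Lambda$.

Proposition 5 shows that neither term can be improved. In particular, the large coefficient on $f(T)$ is unavoidable in the model of ABGR, and it disappears when individual errors are small.

The stateless best-response distance of ABGR is the cumulative regret of acting greedily on $R_t$. It is at most $2D_\infty$, so Proposition 4 bounds it too.

#### Stateful case

Suppose $\min_a\pi^\beta(Q^*(s,\cdot))(a)\ge\kappa(s)$, and let $\Lambda(s)$ be the corresponding value of $\Lambda$.

**Proposition 6.** *Use the pseudo-count $L=\log(3KS\log_2(2T)/\epsilon)$ in every block. Under an $f$-guarantee and cap $B$, with probability at least $1-\epsilon$,*
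$$D_\infty\lesssim\sum_s\frac1\beta\sqrt{\frac{TL}{\kappa(s)}}+\sum_s\Lambda(s)\sum_{t\le T:\,N_{t-1}(s)>0}\frac{f(N_{t-1}(s))}{\sqrt{(t-1)N_{t-1}(s)}}.$$
*If $\kappa(s)\equiv\kappa\le1/(2K)$ and $f(n)=Cn^\alpha$ with $1/2\le\alpha<1$, this gives*
$$D_\infty\lesssim\frac S\beta\sqrt{\frac{TL}{\kappa}}+\Lambda CS^{3/2-\alpha}T^\alpha .$$
*In this case, for all sufficiently large $T$ and every predictor, some instance satisfies the reverse inequality with probability at least $1/16$, with $\log K$ in place of $L$.* [Proof: A.7]

**Discussion.** As in ABGR, the upper bound needs no ergodicity. The learner term is sharp, including its dependence on $S$. At constant confidence, the sampling term is sharp up to a factor of order $\sqrt{\log(S\log T)}$.

## 5 Conclusion

We have determined the minimax $\ell_\infty$ error for predicting the reward of a stateless Boltzmann learner, and identified the learning exponents for which the KL conjectures of ABGR hold.

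**Choices of learner models and evaluation measures.** The two measures react differently to the learner's mistakes. One unit of learner error costs at most order $\beta$ in KL, but it can cost order $\Lambda$ in $\ell_\infty$. Our lower bounds use worst-case members of the model, so knowledge of the learner's update rule may allow better rates.

**Future work.** Proposition 6 leaves a logarithmic gap, and its lower bound is stated only for $\alpha\ge1/2$. When the guarantee holds at every time, Proposition 2 gives the exact KL rate in $T$, but not jointly in all parameters. We have not treated the stateful best-response distance.

## A Proofs for Main Results

### A.1 Common tools

Put $c_t=2\beta e_t$, $\Gamma_j=\sum_{\tau\in I_j}c_\tau$ and $J=\lfloor\log_2T\rfloor$. A block strategy uses only the blocks $j<J$, and it uses the estimate from block $j$ at most $2n_j$ times. The blocks are disjoint, so $\sum_{j<J}\Gamma_j\le2\beta F$. We call a learner *exact* if $\hat R_t=R^*$ for all $t$.

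**Lemma 1.** *For every action $a$, we have $\hat p_t(a)/p^*(a)\ge e^{-c_t}$, and hence ${\rm TV}(\hat p_t,p^*)\le c_t$. If $\min p^*\ge\kappa$ and $e_t\le B$, then also $\hat p_t(a)/p^*(a)\le1+\Lambda c_t$.*

*Proof.* The logarithm of the ratio is
$$\beta(\hat R_t-R^*)(a)-\log\mathbb E_{p^*}e^{\beta(\hat R_t-R^*)},$$
which has absolute value at most $c_t$. Thus ${\rm TV}=\sum_a(p^*(a)-\hat p_t(a))_+\le1-e^{-c_t}\le c_t$.

Under the additional assumptions, the logarithm is also at most $2\beta B$ and at most $\log(1/\kappa)$. It is therefore at most $\min\{c_t,x\}$. Finally, $e^y\le1+\Lambda y$ on $[0,x]$ by convexity. ∎

We will use a standard supermartingale bound. If $Y_\tau\in\{0,1\}$ has conditional mean $g_\tau$ given the past, then for every real $\lambda$ and every block $I$,
$$\mathbb E\exp\Big(\sum_{\tau\in I}\big[\lambda Y_\tau-(e^\lambda-1)g_\tau\big]\Big)\le1. \tag{1}$$
This follows by iterating $1+(e^\lambda-1)g\le\exp((e^\lambda-1)g)$.

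The next lemma lets a learner imitate a different reward through rare lapses.

**Lemma 2.** *Let $\|\tilde R-R^*\|_\infty\le\Delta$, let $\eta>0$, and suppose $w=\eta/(4\Delta)\le1$. There is a learner with $\hat R_t\in\{R^*,\tilde R\}$ and $\sum_{\tau\le t}e_\tau\le\eta t$ for all $t$, whose action sequence is within total variation $1/4$ of an i.i.d. sequence from $(1-w)p^*+w\pi^\beta(\tilde R)$.*

*Proof.* Draw independent coins $\xi_t\sim{\rm Bernoulli}(w)$. The learner uses $\tilde R$ at time $t$ exactly when $\xi_t=1$ and $\Delta\sum_{\tau\le t}\xi_\tau\le\eta t$. Applying this condition at the most recent use of $\tilde R$ gives the error bound.

The averages $t^{-1}\sum_{\tau\le t}\xi_\tau$ form a backward martingale with mean $w$. By Doob's inequality, the probability that any of them exceeds $\eta/\Delta=4w$ is at most $1/4$. Outside this event, the learner agrees with one that uses $\tilde R$ whenever $\xi_t=1$. The actions of that learner have the stated i.i.d. law. ∎

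**Passing to the stateful case.** Fix $s$, and extend the process after time $T$ by fictitious visits to $s$ with zero learner error. Each visit time is then a bounded stopping time. The actions at successive visits, with the $\sigma$-fields at those times, form a stateless learner for $Q^*(s,\cdot)$ with the same $f$ and $B$. If $n=N_{t-1}(s)\ge1$, then $Q_t(s,\cdot)$ is computed from a block $j<J$ of that learner satisfying
$$n/4\le n_j\le n,\qquad\Gamma_j\le2\beta f(n). \tag{2}$$

### A.2 Proof of Proposition 1

Put $b=\min\{1,\beta\}$, so that $\omega=b\beta$. We first bound the loss of any prediction $R\in[0,1]^K$. Let $q=\pi^\beta(R)$ and $h=\log(q/p^*)$. Then $\operatorname{sp}(h)\le2\beta$ and $\min h\le0$, so $\mathbb E_qh\le2\beta$. Hoeffding's lemma gives $0=\log\mathbb E_qe^{-h}\le-\mathbb E_qh+\beta^2/2$. Therefore
$${\rm KL}(q\|p^*)\le\min\{2\beta,\beta^2/2\}\le2\omega. \tag{3}$$

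**Lemma 3.** *If $P$ is the empirical law of $n$ independent samples from a law $p$ on $K$ points, then $\mathbb Ee^{n{\rm KL}(P\|p)/2}\le(1+K/n)^{2n}$.*

*Proof.* Theorem I.3 of Agrawal (2020) states that $\mathbb Ee^{\lambda n{\rm KL}(P\|p)}\le(1-\lambda)^{-(K-1)}$ for $0\le\lambda<1$. For $n\ge K$, this gives the bound $2^{K-1}\le(1+K/n)^n$.

Now let $n<K$. Each possible empirical law $P$ has probability at most $e^{-n{\rm KL}(P\|p)}$. Hence
$$\mathbb Ee^{n{\rm KL}(P\|p)}\le\binom{n+K-1}{n}\le\big(e(1+K/n)\big)^n\le(1+K/n)^{3n}.$$
Jensen's inequality completes the proof. ∎

**Lemma 4.** *Let $P_j=M_j/n_j$, and let $q_j$ be the policy of the block-likelihood estimate. Put $X_j={\rm KL}(q_j\|p^*)$ and $Z_j=(n_jX_j-4b\Gamma_j)_+$. Then $X_j\le{\rm KL}(P_j\|p^*)$, and*
$$\mathbb E\big[e^{Z_j/4}\mid\mathcal F_{2^j}\big]\le e^{2n_j\varphi(n_j)}.$$
*In particular, $\mathbb EZ_j\le8n_j\varphi(n_j)$.*

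*Proof.* Condition on $\mathcal F_{2^j}$, drop the index $j$, and let $h=\log(q/p^*)$. The gradient of the log-likelihood at the maximizer is $n\beta(P-q)$, and a translate of $R^*$ lies in $[0,1]^K$. First-order optimality therefore gives $\langle P-q,h\rangle\ge0$. Hence
$$X\le\langle P,h\rangle={\rm KL}(P\|p^*)-{\rm KL}(P\|q)\le{\rm KL}(P\|p^*). \tag{4}$$
We next show that
$$\mathbb Ee^{nX/4-b\Gamma}\le(1+K/n)^n. \tag{5}$$

Suppose $\beta\ge1$. Reweighting by $\prod_{\tau\in I}p^*(a_\tau)/\hat p_\tau(a_\tau)$ makes the actions in the block i.i.d. from $p^*$. By the proof of Lemma 1, this weight is at least $e^{-\Gamma}$. So (4) and Lemma 3 give $\mathbb Ee^{nX/2-\Gamma}\le(1+K/n)^{2n}$, and Jensen's inequality gives (5).

Suppose $\beta<1$. Using fresh randomness, maximally couple each $a_\tau$, conditionally on the past, to an action $a'_\tau\sim p^*$. The $a'_\tau$ are i.i.d. Let $P'$ be their empirical law, and let $Y$ count the times with $a_\tau\ne a'_\tau$. Since $\operatorname{sp}(h)\le2\beta$, (4) gives
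$$nX\le n\langle P',h\rangle+2\beta Y\le n{\rm KL}(P'\|p^*)+2\beta Y.$$
Lemma 1, (1) and $e^\beta-1\le2\beta$ give $\mathbb Ee^{\beta Y-2\beta\Gamma}\le1$. Now (5) follows from Cauchy–Schwarz and Lemma 3.

Since $(1+K/n)^n\ge3$, (5) implies $\mathbb Ee^{Z/4}\le1+(1+K/n)^n\le(1+K/n)^{2n}$. Also $Z\le2n\omega$ by (3). Together these prove the exponential bound, and Jensen's inequality bounds the mean. ∎

*Upper bound.* By (3) and the bookkeeping in A.1,
$$D_{\rm KL}\le2\omega+2\sum_{j<J}n_jX_j\le2\omega+16\omega F+2\sum_{j<J}Z_j .$$
Since $\varphi$ is nonincreasing, $\sum_{j<J}n_j\varphi(n_j)\le2\sum_{n\le T}\varphi(n)$. Iterating Lemma 4 therefore gives
$$\mathbb E\exp\Big(\tfrac14\sum_{j<J}Z_j\Big)\le\exp\Big(4\sum_{n\le T}\varphi(n)\Big).$$
Jensen's and Markov's inequalities give the two claims.

*Lower bound.* Let $k=\lfloor K/2\rfloor\ge K/3$. We use three constructions.

*(i) Early errors.* Take disjoint sets $G,G'$ of $k$ actions. For $\eta\in(0,1]$, let $p,p'$ be the policies of $\eta\mathbf 1_G$ and $\eta\mathbf 1_{G'}$. With $y=\beta\eta$,
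$$\Big(\sum_a\sqrt{p(a)p'(a)}\Big)^{-1}=1+\frac{k(e^{y/2}-1)^2}{2ke^{y/2}+K-2k}\ge\cosh^2(y/4).$$
By Jensen's inequality, every law $q$ satisfies
$${\rm KL}(q\|p)+{\rm KL}(q\|p')\ge-2\log\sum_a\sqrt{p(a)p'(a)}\gtrsim\min\{y,y^2\}. \tag{6}$$
Take $\eta=1$. Let the learner use $\hat R_t=0$ for $t\le\lfloor F\rfloor$ and be exact afterwards. The first $\min\{T,1+\lfloor F\rfloor\}\ge(1+F)/2$ predictions have the same law under both rewards. So one of them has $\mathbb ED_{\rm KL}\gtrsim\omega(1+F)$.

*(ii) Small perturbations.* Use an exact learner. Draw $u_1,\dots,u_k$ independently and uniformly from $[-b/4,b/4]$, and set
$$p^*(2i-1)=\frac{1+u_i}K,\qquad p^*(2i)=\frac{1-u_i}K.$$
A leftover action has probability $1/K$. Since $\operatorname{sp}(\log p^*)\le b\le\beta$, this policy comes from a reward in $[0,1]^K$.

Fix $t$, let $q=\pi^\beta(R_t)$, and put $\delta=\frac14\min\{b,\sqrt{K/t}\}$. Shifting $u_i$ by $\delta$ within its range changes $\sqrt{p^*(2i-1)}$ by at least $\delta/(3\sqrt K)$. By ${\rm KL}\le\chi^2$, the two laws of the data have divergence at most $8t\delta^2/(3K)\le1/6$. Their total variation is thus at most $1/2$. Hence the two values of $\mathbb E\big(\sqrt{q(2i-1)}-\sqrt{p^*(2i-1)}\big)^2$ sum to at least $\delta^2/(72K)$.

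Integrate over the other coordinates and over $u_i\in[-b/4,b/4-\delta]$, which has probability at least $1/2$. Then sum over $i$ and use ${\rm KL}(q\|p)\ge\sum_a(\sqrt{q(a)}-\sqrt{p(a)})^2$. The Bayes risk at step $t$ is $\gtrsim\min\{b^2,K/t\}$.

*(iii) Unseen actions.* Use an exact learner with $R^*=\mathbf 1_G$, where $G$ is a uniformly random set of $k$ actions. Then $p^*(a)\le k^{-1}e^{-\beta\mathbf 1[a\notin G]}$.

Fix $t\le K/4$, and let $O$ be the set of actions seen before time $t$. The unseen actions are exchangeable under the posterior. Each therefore lies outside $G$ with probability at least $(K-k-t)/K\ge1/4$. The posterior expected loss of any $q$ is at least
$$\log k+\sum_aq(a)\log q(a)+\frac\beta4q(O^c)\ \ge\ \log\frac{k}{t+Ke^{-\beta/4}},$$
by Jensen's inequality. The Bayes risk is thus at least $(\min\{\log(K/t),\beta/4\}-\log6)_+$. This expression is zero for $t>K/4$, so the bound holds for all $t$.

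The per-step bounds in (ii) and (iii) sum to $\gtrsim\varphi(t)$. Indeed, (ii) suffices if $\beta\le1$ or $t\ge K$. Otherwise (ii) gives a positive constant, and $\varphi(t)\le\log2+4\min\{\log(K/t),\beta/4\}$. Neither prior depends on $t$. Summing over $t$ and taking the best of the three constructions proves the lower bound. ∎

### A.3 Proof of Proposition 2

*(a)* Let $\bar p_j$ be the average of $\hat p_\tau$ over $I_j$, and let $V_j=\|P_j-\bar p_j\|_2^2$. Orthogonality of martingale increments gives $\mathbb EV_j\le1/n_j$. Lemma 1 gives $\|\bar p_j-p^*\|_2\le2\Gamma_j/n_j$. Using Lemma 4, ${\rm KL}\le\chi^2$ and $\min p^*\ge e^{-\beta}/K$, we get
$$X_j\le2Ke^\beta\big(V_j+4\Gamma_j^2/n_j^2\big). \tag{7}$$
Since $\Gamma_j\le2\beta C(2n_j)^\alpha$,
$$\mathbb ED_{\rm KL}=O\Big(1+\sum_{j<J}(1+n_j^{2\alpha-1})\Big)=O(\log T+T^{2\alpha-1}).$$

Construction (ii) in A.2 gives the lower bound $\Omega(\log T)$. For the other term, use the rewards of (i) with $\eta=f(T)/T$, which is at most $1$ for large $T$. Let $\hat R_t=0$ at all times. The error up to time $t$ is $\eta t\le f(t)$, and the actions have the same law under both rewards.

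By (6), the two cumulative losses of any prediction sequence sum to $\gtrsim T\min\{\beta\eta,\beta^2\eta^2\}=\Omega(T^{2\alpha-1})$. So one of the instances incurs half of this amount with probability at least $1/2$.

*(b)* Apply Lemma 2 with $R^*=(0,1)$, $\tilde R=(1,0)$, $\Delta=1$ and $\eta=f(T)/T$. Then $w=\eta/4$, and the learner has an $f$-guarantee. Let $p=\pi^\beta(R^*)$, and let $p'$ be the mixture in that lemma. We have
$$p(1)\le e^{-\beta}\le w/4,\qquad p'(1)=w+(1-2w)p(1)\ge w.$$
Since $p(1)\le p'(1)\le1-p(1)$, the law $p'$ is the policy of a reward in $[0,1]^2$. Our second instance has this reward and an exact learner. For every $q$,
$${\rm KL}(q\|p)+{\rm KL}(q\|p')\ge\tfrac12\big(\sqrt{p'(1)}-\sqrt{p(1)}\big)^2\ge w/8 .$$
So no prediction sequence has loss below $Tw/16=f(T)/64$ for both rewards. The laws of the data are within total variation $1/4$, so the two failure probabilities sum to at least $3/4$. ∎

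### A.4 Proof of Proposition 3

Fix $s$, and let $n$ and $j$ be as in (2). The weighted loss at time $t$ is $\sqrt nX_j/\sqrt{t-1}$. If $\alpha\le1/2$, then
$$\sqrt nX_j\le\frac{\sqrt n\,(Z_j+8\beta f(n))}{n_j}\le2\sum_{i<J}\frac{Z_i}{\sqrt{n_i}}+32\beta C.$$
The right side does not depend on the random block index $j$. By Lemma 4,
$$\mathbb E\sum_{i<J}\frac{Z_i}{\sqrt{n_i}}\le8\sum_{i\ge0}\min\Big\{\beta^2\sqrt{n_i},\frac K{\sqrt{n_i}}\Big\}\lesssim\beta\sqrt K,$$
because the terms decrease geometrically on both sides of $n_i=K/\beta^2$. Summing over $s$ and using $\sum_{t=2}^T(t-1)^{-1/2}\le2\sqrt T$ proves the first claim.

For the second claim, (2) and (7) give
$$\sqrt nX_j=O\Big(\sum_{i<J}\sqrt{n_i}\,V_i+\max\{1,T^{2\alpha-3/2}\}\Big).$$
The sum has expectation at most $\sum_i2^{-i/2}$. Summing over $s$ and $t$ as before completes the proof. ∎

### A.5 Proof of Proposition 4

We first control the counts of one block in relative error.

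**Lemma 5.** *Consider a block of length $n$ with pseudo-count $L>0$. Put $\bar c=\Gamma/n$ and $\delta=\sqrt{L/(n\kappa)}$. With probability at least $1-3Ke^{-L}$, the block-averaging estimate $R$ satisfies*
$$\beta\|R-R^*\|_\infty\le3\bar c+13\log(1+\delta+\Lambda\bar c).$$

*Proof.* Fix an action $a$ with count $M$. Put
$$u=np^*(a),\qquad\nu=\sum_{\tau\in I}\hat p_\tau(a),\qquad y=\frac{M+L}{u}.$$
Then $L/u\le\delta^2$. Lemma 1 and Jensen's inequality give $e^{-\bar c}\le\nu/u\le1+\Lambda\bar c$.

Let $\lambda=\min\{1,\delta\}$. Apply (1) and Markov's inequality with each of the deterministic parameters $\lambda$, $-\lambda$ and $-1$. Use $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$ and $1-e^{-1}\ge1/2$. With probability at least $1-3e^{-L}$,
$$(1-\lambda)\nu-L/\lambda\le M\le(1+\lambda)\nu+L/\lambda,\qquad M+L\ge\nu/2.$$
We work on the event that these inequalities hold for all actions.

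The upper estimate gives
$$y\le(1+\delta)(1+\Lambda\bar c)+\delta+2\delta^2\le(1+\Lambda\bar c)(1+\delta)^3,$$
so $\log y\le4\log(1+\delta+\Lambda\bar c)$.

For the other direction, put $z=\bar c+2\lambda$.

- If $z\le1/2$, then $\lambda=\delta$ and $y\ge(1-\delta)(1-\bar c)-\delta\ge1-z$. So $-\log y\le2z$.
- If $z>1/2$, we use $y\ge e^{-\bar c}/2$. So $-\log y\le\bar c+\log2\le3z$.

In both cases, $-\log y\le3\bar c+6\lambda\le3\bar c+9\log(1+\delta)$.

As a function of $a$, $\beta(R-R^*)$ equals $\log y$ plus a constant, and it sums to zero. Its norm is therefore at most $\operatorname{sp}(\log y)$. Adding the two bounds proves the lemma. ∎

*Proof of Proposition 4.* The failure probabilities in Lemma 5 sum to $\sum_{j<J}\epsilon n_j/T\le\epsilon$. Since $T/n_j\le2^{J+1-j}$, we have $L_j\lesssim(J-j)\log(K/\epsilon)$. Hence
$$\sum_{j<J}n_j\delta_j=\sum_{j<J}\sqrt{\frac{n_jL_j}\kappa}\lesssim TU\sum_{i\ge1}\sqrt{i\,2^{-i}}\lesssim TU,\qquad\sum_{j<J}n_j\bar c_j\le2\beta F.$$
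At the first step,
$$\beta\|R_1-R^*\|_\infty\le\operatorname{sp}(\log p^*)\le\log(1/\kappa)\le2\log(1+\kappa^{-1/2}),$$
and $\kappa^{-1/2}\lesssim TU$.

Set $z_1=\kappa^{-1/2}$, and set $z_t=\delta_j+\Lambda\bar c_j$ for $t\in I_{j+1}$. The estimates above give $\sum_{t\le T}z_t\lesssim T(U+W)$. By Lemma 5 and concavity,
$$\beta D_\infty\lesssim\beta F+\sum_{t\le T}\log(1+z_t)\lesssim\beta F+T\log(1+U+W).$$
The second form of the bound follows from $\log(1+z)\le z$ and $\Lambda\ge1$. ∎

### A.6 Proof of Proposition 5

Write $\rho=\min\{\log(1/\kappa),\log(1+U+W)\}$. We prove the lower bound for a single estimate that uses all the data.

**Lemma 6.** *Under the assumptions of Proposition 5, there is a prior on instances with $\min p^*\ge\kappa$, cap $B$, and $\sum_{\tau\le t}e_\tau\le tF/T$ for all $t$, with the following property. Every estimate $R$ computed from $a_1,\dots,a_T$ has $\|R-R^*\|_\infty\gtrsim\rho/\beta$ with probability greater than $\epsilon$.*

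*Proof.* A positive policy determines a unique $\sigma$-normalized reward. If $R,R'$ have policies $p,p'$, then
$$2\beta\|R-R'\|_\infty\ge\operatorname{sp}\big(\log(p/p')\big)\ge\max_a\big|\log(p(a)/p'(a))\big|. \tag{8}$$
Since $\log(1+U+W)\le\log(1+U)+\log(1+W)$, it suffices to give one prior for $U$ and one for $W$.

*Sampling error.* Use exact learners. Let $p^0(a)=\kappa$ for $a<K$, so that $p^0(K)\ge1/2+\kappa$. Put $d=\min\{U/3,1/(2\kappa)\}$. For $1\le i<K$, obtain $p^i$ from $p^0$ by moving mass $d\kappa$ from action $K$ to action $i$. All probabilities remain at least $\kappa$, and $\chi^2(p^i\|p^0)\le2d^2\kappa$.

Give $p^0$ prior mass $1/2$, and divide the rest equally. Let $\mathbb P_i$ be the law under instance $i$. Let $E_i$ be the event that $R$ is at distance less than $\log(1+d)/(4\beta)$ from the reward of $p^i$. By (8), these events are disjoint.

Suppose the average failure probability is at most $\epsilon$. Then $\sum_{i\ge1}\mathbb P_0(E_i)\le2\epsilon$, and the average of $\mathbb P_i(E_i)$ over $i\ge1$ is at least $3/4$. Cauchy–Schwarz gives
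$$\mathbb P_i(E_i)^2\le(1+2d^2\kappa)^T\,\mathbb P_0(E_i)\le(K/\epsilon)^{1/4}\,\mathbb P_0(E_i).$$
Averaging over $i\ge1$ and using $\epsilon/K\le1/16$, we find
$$\frac9{16}\le\Big(\frac K\epsilon\Big)^{1/4}\frac{2\epsilon}{K-1}\le4\Big(\frac\epsilon K\Big)^{3/4}\le\frac12,$$
a contradiction. This suffices because $\log(1+d)\gtrsim\min\{\log(1/\kappa),\log(1+U)\}$.

*Learner error.* We may assume $F>0$. Let $R^*$ have the policy $p$ with $p(1)=\kappa$ and $p(a)=(1-\kappa)/(K-1)\ge2\kappa$ for $a>1$. Put $\Delta=x/(2\beta)\le B$. Obtain $\tilde R$ from $R^*$ by adding $\Delta$ at action $1$ and subtracting $\Delta$ elsewhere.

Let $\tilde p=\pi^\beta(\tilde R)$. Since $1+\kappa(e^x-1)\le2$ and $\kappa\le1/4$,
$$\frac{\tilde p(1)}{p(1)}-1=\frac{(1-\kappa)(e^x-1)}{1+\kappa(e^x-1)}\ge\frac38(e^x-1),\qquad\tilde p(a)\ge\frac{p(a)}2\ge\kappa\quad(a>1).$$
Let $F'=\min\{F,xT/\beta\}$. Apply Lemma 2 with $\eta=F'/T$, so that $w=\beta F'/(2xT)\le1/2$. The mixture $p'=(1-w)p+w\tilde p$ satisfies
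$$\min p'\ge\kappa,\qquad\frac{p'(1)}{p(1)}\ge1+\frac3{16}\cdot\frac{\Lambda\beta F'}T.$$
If $F'=F$, the logarithm of this ratio is $\gtrsim\log(1+W)$. If $F'<F$, then $F\le BT$ forces $x=\log(1/\kappa)$. In that case $\Lambda\beta F'/T=1/\kappa-1$, and the logarithm is $\gtrsim\log(1/\kappa)$.

Put equal prior mass on two instances: $R^*$ with the learner of Lemma 2, and the reward of $p'$ with an exact learner. Their data laws are within total variation $1/4$. So, with probability at least $3/8$, any estimate errs by at least half the distance between the two rewards. Inequality (8) completes the proof. ∎

*Proof of Proposition 5.* Apply Lemma 6 to $R=T^{-1}\sum_tR_t$. Since $D_\infty\ge T\|R-R^*\|_\infty$, we get $D^*\gtrsim T\rho/\beta$. If $f(T)=F$ and $f(t)/t$ is nonincreasing, then $tF/T\le f(t)$. So the same instances have an $f$-guarantee.

We turn to the upper bound. If $\rho=\log(1/\kappa)$, the constant prediction has $D_\infty\le T\rho/\beta$.

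Otherwise $\beta F\le xT$. Indeed, $\beta F>xT$ would force $x=\log(1/\kappa)$ and $1+W>1/\kappa$. Convexity now gives $e^{\beta F/T}\le1+W$, so the term $F$ in Proposition 4 is at most $T\rho/\beta$. That proposition therefore gives $D^*\lesssim T\rho/\beta$. ∎

### A.7 Proof of Proposition 6

*Upper bound.* Apply Lemma 5 to every state and every block $j<J$. The total failure probability is at most $3KSJe^{-L}\le\epsilon$. By (2), whenever $n=N_{t-1}(s)\ge1$,
$$\|Q_t(s,\cdot)-Q^*(s,\cdot)\|_\infty\lesssim\frac1\beta\sqrt{\frac L{n\kappa(s)}}+\Lambda(s)\frac{f(n)}n .$$
Multiplying by $\sqrt{n/(t-1)}$ and summing gives the first bound. For $1/2\le\alpha<1$, concavity gives
$$\sum_{s:\,N_{t-1}(s)>0}N_{t-1}(s)^{\alpha-1/2}\le S^{3/2-\alpha}(t-1)^{\alpha-1/2},$$
and the second bound follows.

*Lower bound.* Let the states be visited in a fixed cycle, whatever the actions. Suppose $T\ge2S$, and put $m=\lceil T/S\rceil$. Independently at each state, draw $Q^*(s,\cdot)$ and the learner from the prior of Lemma 6, with horizon $m$, $F=f(m)$ and $\epsilon=1/8$. With states indexed modulo $S$, define
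$$R^*(s,a)=Q^*(s,a)-\max_{a'}Q^*(s+1,a').$$
Then the Bellman recursion and the $f$-guarantee both hold.

Take $T$ large enough that $f(m)\le Bm$ and that $U+W\le1$ at horizon $m$. The corresponding value of $\rho$ satisfies
$$\rho\asymp\sqrt{\frac{\log K}{\kappa m}}+\Lambda\beta Cm^{\alpha-1}.$$

Let $\bar Q$ be the average of $Q_t$ over $S<t\le T$. The actions at other states are independent of the instance and the actions at $s$. So Lemma 6 shows that $\|\bar Q(s,\cdot)-Q^*(s,\cdot)\|_\infty\gtrsim\rho/\beta$ with probability greater than $1/8$.

The number of states with such an error is at most $S$ and has mean at least $S/8$. It is therefore at least $S/16$ with probability at least $1/16$. Since $v_t(s)\ge(2S)^{-1/2}$ for $t>S$, on this event
$$D_\infty\ge\frac{T-S}{\sqrt{2S}}\sum_s\|\bar Q(s,\cdot)-Q^*(s,\cdot)\|_\infty\gtrsim\frac{\sqrt S\,T\rho}\beta\asymp\frac S\beta\sqrt{\frac{T\log K}\kappa}+\Lambda CS^{3/2-\alpha}T^\alpha .$$
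Some instance in the support of the prior has this error with probability at least $1/16$. ∎
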